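# A Short Proof of the Convergence of Normalized Spectral Clustering on Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized spectral clustering splits a random sample according to the second eigenvector of a normalized similarity matrix. Von Luxburg, Bousquet, and Belkin proved that this vector converges almost surely to an eigenfunction of an integral operator. We give a short, elementary proof of their theorem, for bounded measurable similarity functions on an arbitrary probability space. Hoeffding's inequality gives the entries of the square and the cube of the matrix up to a small error, and a dimension count turns this information into a spectral gap. The proof also yields the rate $\sqrt{(\log n)/n}$.

## 1 Introduction

A clustering computed from random data is informative about the underlying distribution only if it settles down as more data arrive. For normalized spectral clustering, this was established in Theorem 5 of von Luxburg, Bousquet, and Belkin (2004): the second eigenvector of the normalized similarity matrix approaches the second eigenfunction of a limit operator. A proof has to answer two questions:

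- Is an eigenfunction of the limit operator, evaluated on the sample, almost an eigenvector of the matrix?
- Can the matrix have additional large eigenvalues which have no counterpart in the limit?

The first question only calls for a law of large numbers. The difficulty lies in the second.

The original proof handles it by quoting a theorem of Koltchinskii (1998) on empirical spectral projections. Behind that theorem are finite rank truncation of the kernel, the law of large numbers for U-statistics, and matrix perturbation inequalities (cf. Koltchinskii and Giné, 2000). Later simplifications come with extra assumptions. Von Luxburg, Belkin, and Bousquet (2008) use collectively compact convergence, for continuous, strictly positive similarities on compact spaces. Rosasco et al. (2010) use concentration in reproducing kernel Hilbert spaces, which needs positive definiteness or smoothness. Dias (2026) admits discontinuous kernels, for a slightly different normalization, but assumes a compact space and an integrated modulus of continuity. Merely measurable kernels can be treated through the theory of graph limits (Szegedy, 2010; Diao et al., 2016). There are also quantitative results for random principal submatrices of bounded matrices, based on splitting off the large eigenvalues and bounding the sampled remainder (Bhattacharjee et al., 2021, 2026).

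In this paper the second question is settled by a single chain of inequalities for the polynomial $t^3-bt^2$ (Proposition 4). We do not know of an earlier occurrence of this argument, but its ingredients are familiar. Proposition 2 repeats the argument of von Luxburg et al. (2004) for the degree function, with two sample points held fixed instead of one. Comparing products of operators, rather than the operators themselves, is classical in numerical analysis (Atkinson, 1967; Anselone, 1971), and traces of powers are used for the spectra of graph limits (Borgs et al., 2012). We turn vectors into functions by the Nyström extension (cf. Bengio et al., 2003). Combining an extension map with a min-max dimension count is a standard way to compare spectra (e.g., Burago et al., 2014). Our final step is the one-vector case of the residual bound of Davis and Kahan (1970). All of these steps are proved below.

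## 2 Background and notations

Throughout, $X_1,X_2,\dots$ are independent points with distribution $P$ in a probability space $(\mathcal X,\mathcal B,P)$, and $P_n$ is the empirical distribution of the first $n$ of them. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for those of $L_2(P_n)$. A function and its restriction to the sample carry the same name. If $P$ consists of finitely many atoms, each atom is regarded as one point. This convention matters only in a degenerate case, which is discussed after Theorem 5.

Put $\varepsilon_n:=\sqrt{(\log n)/n}$. For random numbers or functions $u_n$ and $w_n$, the notation

$$u_n\approx w_n$$

means that almost surely $\max|u_n-w_n|=O(\varepsilon_n)$, where the maximum is over all arguments taken from $X_1,\dots,X_n$. We use at most countably many such relations, so we may fix a sample sequence for which all of them hold.

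The proof relies on two textbook facts.

**Proposition 1 (Standard tools).**

1. **Hoeffding's inequality:** *Let $S$ be a sum of at most $n$ independent centered random variables, each with values in an interval of length $2M$. For $t>0$, the probability that $|S|\ge t$ is at most $2\exp(-t^2/(2nM^2))$ (Hoeffding, 1963).*
2. **Spectral theorem:** *An integral operator on $L_2(P)$ with a bounded, symmetric, measurable kernel has the form $f\mapsto\sum_j\theta_j\langle f,e_j\rangle e_j$. Here $(e_j)$ is a finite or countable orthonormal system, and the $\theta_j$ are non-zero real numbers, which tend to $0$ if there are infinitely many (cf. Chapter VI of Reed and Simon, 1980).*

## 3 Convergence of the normalized Laplacian

### 3.1 The operators and their powers

Let $k:\mathcal X\times\mathcal X\to\mathbb R$ be symmetric, bounded, and measurable. It may take negative values. Define the degrees and the normalized similarities by

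$$d(x):=\int k(x,z)\,dP(z),\qquad h(x,y):=\frac{k(x,y)}{\sqrt{d(x)d(y)}},$$

and define $d_n$ and $h_n$ in the same way with $P_n$ in place of $P$. We assume throughout that $d>l$ for a constant $l>0$, so that $h$ is bounded. The operators to be compared are

$$
\begin{aligned}
T&:L_2(P)\to L_2(P), & Tf(x)&=\int h(x,z)f(z)\,dP(z),\\
T_n'&:L_2(P_n)\to L_2(P_n), & T_n'f(x)&=\int h_n(x,z)f(z)\,dP_n(z).
\end{aligned}
$$

We will see that $d_n$ is positive on the sample for large $n$, so that $T_n'$ is well defined. It acts on the vector $(f(X_i))_i$ as the normalized similarity matrix $H_n':=(h_n(X_i,X_j)/n)_{i,j}$, and $I-H_n'$ is the normalized graph Laplacian.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $T_n'$, with an orthonormal basis of eigenvectors $v_1,v_2,\dots$. Their dependence on $n$ is suppressed, and we put $\mu_j:=-\infty$ for $j>\dim L_2(P_n)$. An eigenfunction $\varphi$ of $T$ with eigenvalue $\theta\neq0$ is always represented by the function $T\varphi/\theta$. Then $\varphi$ is bounded, and $T\varphi=\theta\varphi$ holds at every point.

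The power $T^m$ has the bounded kernel $h^{(m)}$ given by

$$h^{(1)}:=h,\qquad h^{(m+1)}(x,y):=\int h(x,z)\,h^{(m)}(z,y)\,dP(z).$$

The kernel $h_n^{(m)}$ of $(T_n')^m$ is obtained in the same way from $h_n$ and $P_n$. With $h_x:=h(x,\cdot)$, the symmetry of $h$ gives, for all $x$ and $y$,

$$h^{(2)}(x,y)=\langle h_x,h_y\rangle,\qquad h^{(3)}(x,y)=\langle h_x,Th_y\rangle. \tag{1}$$

### 3.2 The kernels converge on the sample

**Proposition 2 (Averages converge uniformly on the sample).** *For every bounded measurable $F:\mathcal X^3\to\mathbb R$,*

$$\int F(x,y,z)\,dP_n(z)\approx\int F(x,y,z)\,dP(z).$$

*Proof.* Let $|F|\le M$. Fix $i,j\le n$, possibly equal, and put

$$Y_s:=F(X_i,X_j,X_s)-\int F(X_i,X_j,z)\,dP(z),\qquad s=1,\dots,n.$$

Given $X_i$ and $X_j$, the $Y_s$ with $s\notin\{i,j\}$ are independent and centered. By Hoeffding's inequality, their sum exceeds $3Mn\varepsilon_n$ in absolute value with probability at most $2n^{-9/2}$. The remaining terms contribute at most $4M$. There are $n^2$ pairs $(i,j)$, and $\sum_n n^{-5/2}<\infty$. By the Borel-Cantelli lemma, almost surely for all large $n$ we have $|\frac1n\sum_sY_s|\le3M\varepsilon_n+4M/n$ for every pair. ∎

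**Proposition 3 (Powers and eigenfunctions on the sample).** *For each fixed $m$ we have $h_n^{(m)}\approx h^{(m)}$. If $\varphi$ is a unit eigenfunction of $T$ with eigenvalue $\theta\ne0$, then $T_n'\varphi\approx\theta\varphi$ and $\|\varphi\|_n^2\approx1$.*

*Proof.* Proposition 2 gives $d_n\approx d$, so $d_n\ge l/2$ on the sample for large $n$. As $k$ is bounded and $(s,t)\mapsto(st)^{-1/2}$ is Lipschitz on $[l/2,\infty)^2$, we get $h_n\approx h$. If the claim holds for $m$, then

$$h_n^{(m+1)}(x,y)\approx\int h(x,z)\,h^{(m)}(z,y)\,dP_n(z)\approx h^{(m+1)}(x,y),$$

first because $h$ and $h^{(m)}$ are bounded, and then by Proposition 2. In the same way,

$$T_n'\varphi(x)\approx\int h(x,z)\varphi(z)\,dP_n(z)\approx\theta\varphi(x).$$

The last claim is Proposition 2 for $F=\varphi(z)^2$. ∎

### 3.3 Sampling creates no additional large eigenvalues

We now come to the main step. By (1), an upper bound on $T$ becomes an inequality between the kernels $h^{(3)}$ and $h^{(2)}$ which holds exactly on every finite set of points. Proposition 3 passes it on to $T_n'$.

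**Proposition 4 (Upper bound on the empirical eigenvalues).** *Let $b\ge0$ and $g_1,\dots,g_r\in L_2(P)$. Suppose that $\langle f,Tf\rangle\le b\|f\|^2$ for all $f$ orthogonal to $g_1,\dots,g_r$. Then $\limsup_n\mu_{r+1}\le b$ almost surely.*

*Proof.* Consider any $n$ with $\mu_{r+1}>b$. The span of $v_1,\dots,v_{r+1}$ contains a unit vector $v=\sum_j\alpha_jv_j$ for which

$$f:=\frac1n\sum_{i=1}^n v(X_i)\,h_{X_i}\in L_2(P)$$

is orthogonal to $g_1,\dots,g_r$, since these are only $r$ linear conditions on $v$. Then

$$
\begin{aligned}
(\mu_{r+1}-b)^3&\le\sum_{j\le r+1}\alpha_j^2\,\mu_j^2(\mu_j-b)\\
&=\iint v(x)v(y)\,\big(h_n^{(3)}-b\,h_n^{(2)}\big)(x,y)\,dP_n(x)\,dP_n(y)\\
&=\iint v(x)v(y)\,\big(h^{(3)}-b\,h^{(2)}\big)(x,y)\,dP_n(x)\,dP_n(y)+O(\varepsilon_n)\\
&=\langle f,Tf\rangle-b\|f\|^2+O(\varepsilon_n)\;\le\;O(\varepsilon_n).
\end{aligned}
$$

The first line uses $b\ge0$. The second rewrites $\langle v,((T_n')^3-b(T_n')^2)v\rangle_n$ in terms of kernels. The third follows from Proposition 3, with an error bound that does not depend on $v$ because $\int|v|\,dP_n\le1$. The fourth uses (1) and the choice of $f$. Since $\varepsilon_n\to0$, the claim follows. ∎

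### 3.4 Convergence of the second eigenvectors

The following is Theorem 5 of von Luxburg et al. (2004), with a rate added.

**Theorem 5 (Convergence of normalized spectral clustering).** *Let $k$ be symmetric, bounded, and measurable, with $d>l>0$. Suppose that the second largest eigenvalue $\lambda$ of $T$, counted with multiplicity, is non-zero and simple, and let $\Phi$ be a unit eigenfunction for it. Let $\Phi_n'=v_2$ be a unit eigenvector for the second largest eigenvalue of $T_n'$. Then there are signs $a_n\in\{-1,+1\}$ such that, almost surely,*

$$\|a_n\Phi_n'-\Phi\|_{L_2(P_n)}=O(\varepsilon_n)\longrightarrow0.$$

*Proof.* We first show that

$$\limsup_n\mu_3<\lambda<\liminf_n\mu_1. \tag{2}$$

Let $\Psi$ be a unit eigenfunction for the largest eigenvalue $\lambda_1>\lambda$ of $T$. Suppose that $\lambda>0$. By the spectral theorem, there is a $b\in[0,\lambda)$ with $\langle f,Tf\rangle\le b\|f\|^2$ for all $f$ orthogonal to $\Psi$ and $\Phi$. So Proposition 4 gives the left inequality. The right one follows from Proposition 3, as

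$$\mu_1\ge\langle\Psi,T_n'\Psi\rangle_n/\|\Psi\|_n^2\to\lambda_1 .$$

If $\lambda<0$, then all eigenvalues of $T$ but one are at most $\lambda$. By the spectral theorem $L_2(P)$ is finite-dimensional, so $P$ consists of finitely many atoms. Eventually all of them are sampled, and the matrix $(h_n(x,y)P_n\{y\})_{x,y}$ of $T_n'$ has a fixed size and converges to the matrix $(h(x,y)P\{y\})_{x,y}$ of $T$. The roots of the characteristic polynomials converge as well, which again gives (2).

By (2), there is a $\gamma>0$ such that $|\mu_j-\lambda|\ge\gamma$ for all $j\neq2$ and all large $n$. Expand $\Phi=\sum_jc_jv_j$ in $L_2(P_n)$. By Proposition 3,

$$\gamma^2\sum_{j\ne2}c_j^2\le\sum_j(\mu_j-\lambda)^2c_j^2=\|T_n'\Phi-\lambda\Phi\|_n^2=O(\varepsilon_n^2). \tag{3}$$

Since $\sum_jc_j^2=\|\Phi\|_n^2\approx1$, it follows that $|c_2|\approx1$. Choose $a_n$ with $a_nc_2\ge0$. Then

$$\|a_nv_2-\Phi\|_n^2=(1-|c_2|)^2+\sum_{j\ne2}c_j^2=O(\varepsilon_n^2).\qquad∎$$

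It remains to explain the convention on atoms. For a Borel measure on a separable metric space, atoms are points, and $L_2(P_n)$ identifies repeated sample points by itself. On a general space, the normalized restrictions $Q,Q'$ of $P$ to atoms take only the values $0$ and $1$. So does $Q\otimes Q'$, and a check on rectangles shows that $Q\otimes Q$ is also the law of $(X,X)$ for $X\sim Q$. Hence $k(X_i,X_j)$ almost surely depends only on the atoms containing $X_i$ and $X_j$. Merging the sample points in an atom therefore only removes copies of the eigenvalue $0$.

For $\lambda>0$ these zeros play no role, and the theorem holds equally for the $n\times n$ matrix $H_n'$. For $\lambda<0$ the statement would be false if they were kept. For example, let $P$ be uniform on two points and $k(x,y)=\mathbf 1_{x\ne y}$. Then $\lambda=-1$, whereas $H_n'$ eventually has the spectrum $1,0,\dots,0,-1$, and its second eigenvector is orthogonal to $\Phi$.

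## 4 Convergence of the partition and of further eigenspaces

The proof of the main theorem is complete. In this section we record two by-products. The first concerns the values of the eigenvector at single sample points, which determine the clusters.

**Corollary 6 (Uniform convergence on the sample).** *In the setting of Theorem 5, $\mu_2\approx\lambda$ and $a_n\Phi_n'\approx\Phi$.*

*Proof.* The term $j=2$ in the middle sum of (3) gives $\mu_2\approx\lambda$. The kernels $h_n$ are uniformly bounded on the sample for large $n$, so Theorem 5 and the Cauchy-Schwarz inequality give $T_n'(a_n\Phi_n'-\Phi)\approx0$. Hence $\mu_2a_n\Phi_n'\approx T_n'\Phi\approx\lambda\Phi\approx\mu_2\Phi$. Now divide by $\mu_2$, which tends to $\lambda\ne0$. ∎

Thus thresholding $a_n\Phi_n'$ at a level $t$ puts every sample point into its limit cluster, $\{\Phi>t\}$ or $\{\Phi\le t\}$, except possibly for points in a band $|\Phi-t|\le O(\varepsilon_n)$.

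Von Luxburg et al. (2004) remark that their theorem extends to later eigenvalues and to eigenspaces of higher dimension. The same proof gives such an extension.

**Corollary 7 (Further eigenspaces).** *Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $T$, with orthonormal eigenfunctions $\varphi_1,\varphi_2,\dots$. Let $\theta$ be the eigenvalue occupying exactly the positions $p,\dots,q$, and let $\Pi_n$ be the orthogonal projection onto the span of $v_p,\dots,v_q$. Then almost surely, in the operator norm of $L_2(P_n)$,*

$$\Big\|\Pi_n-\sum_{s=p}^q\langle\cdot,\varphi_s\rangle_n\,\varphi_s\Big\|=O(\varepsilon_n).$$

*Proof.* Proposition 4 with $r=q$ gives $\limsup_n\mu_{q+1}<\theta$. By Propositions 2 and 3, $\langle\varphi_s,\varphi_t\rangle_n\approx\delta_{st}$ and $\langle\varphi_s,T_n'\varphi_t\rangle_n\approx\lambda_t\delta_{st}$ for $s,t\le q$. If $p>1$, the min-max principle applied to the span of $\varphi_1,\dots,\varphi_{p-1}$ gives $\liminf_n\mu_{p-1}\ge\lambda_{p-1}>\theta$. As in (3), we obtain $\|\varphi_s-\Pi_n\varphi_s\|_n=O(\varepsilon_n)$ for $p\le s\le q$. The square matrix $C:=(\langle v_j,\varphi_s\rangle_n)_{p\le j,s\le q}$ therefore satisfies $C^{\top}C=I+O(\varepsilon_n)$, and hence $CC^{\top}=I+O(\varepsilon_n)$. This is the claim with $\Pi_n\varphi_s$ in place of $\varphi_s$, and exchanging the two costs $O(\varepsilon_n)$. ∎

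## 5 Discussion

The proof of Theorem 5 has one probabilistic estimate, one dimension count, and one expansion in an eigenbasis. It does not truncate the kernel, so there is no remainder to control and no second limit to take. It also needs no common space for the two operators, no Glivenko-Cantelli classes, and no perturbation theory for spectral projections. Uniformity is required only over the $n^2$ pairs of sample points, which is why no regularity of $k$ or $\mathcal X$ enters.

The cubic polynomial has a simple explanation. The quadratic form of $T$ says nothing directly about the values of $h$ on a finite set. Multiplying $T-bI$ by $T$ on both sides produces the kernel $\langle h_x,(T-bI)h_y\rangle$, which can be evaluated at any points. The extra factor $t^2$ preserves the sign of $t-b$, so negative eigenvalues cause no trouble and $k$ need not be positive definite.

The argument does use the boundedness of $k$, which is part of the original theorem. It does not replace the results of Koltchinskii (1998) and Koltchinskii and Giné (2000) for kernels that are only square-integrable. We have also made no attempt to optimize the dependence of the constants on $l$ and on the spectral gap, which would matter if the similarity function changed with $n$.

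## Bibliography

P. M. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

K. E. Atkinson. The numerical solution of the eigenvalue problem for compact integral operators. *Trans. Amer. Math. Soc.*, 129:458–465, 1967.

Y. Bengio, P. Vincent, J.-F. Paiement, O. Delalleau, M. Ouimet, and N. Le Roux. Spectral clustering and kernel PCA are learning eigenfunctions. Technical Report TR 1239, University of Montreal, 2003.

R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. arXiv:2109.07647, 2021.

R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Annals of Mathematics*, 176:151–219, 2012.

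D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace-Beltrami operator. *J. Spectral Theory*, 4:675–714, 2014.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

P. Diao, D. Guillot, A. Khare, and B. Rajaratnam. Model-free consistency of graph partitioning. arXiv:1608.03860, 2016.

M. Dias. Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

V. Koltchinskii. Asymptotics of spectral projections of some random matrices approximating integral operators. *Progress in Probability*, 43, 1998.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6(1):113–167, 2000.

M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition, 1980.

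L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934, 2010.

B. Szegedy. Limits of kernel operators and the spectral regularity lemma. arXiv:1003.5588, 2010.

U. von Luxburg, O. Bousquet, and M. Belkin. On the convergence of spectral clustering on random samples: the normalized case. In *Proceedings of the 17th Annual Conference on Learning Theory*. Springer, 2004.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 36(2):555–586, 2008.
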